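# ON LÉVY'S INEQUALITY FOR SET-INDEXED SUMS OF INDEPENDENT REAL RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and preliminaries

Let $X_i$, $i\in I$, be independent real random variables, all but finitely many of them zero. For $A\subset I$ write $S(A)=\sum_{i\in A}X_i$, put $S=S(I)$, and let $\mathcal F_A$ be the σ-field generated by the $X_i$, $i\in A$. Let $\mathcal C$ be a family of subsets of $I$.

When $\mathcal C$ is a chain, Lévy's inequality [13] states that

$$P\{\max_{C\in\mathcal C}[S(C)+\operatorname{med}S(I\setminus C)]\ge r\}\le 2P\{S\ge r\}.\tag{1.1}$$

For symmetric summands this gives, with $c=2$,

$$P\{\max_{C\in\mathcal C}S(C)\ge r\}\le c\,P\{S\ge r\}.\tag{1.2}$$

Kiefer [11] observed that (1.2) holds with $c=2^m$ for the orthants of $R^m$, and his bound for the multivariate empiric d.f. rests on a tied-down form of the same argument. The argument applies whenever each member of $\mathcal C$ is an intersection of $m$ sets, one from each of $m$ fixed chains. This structure also underlies the inequalities of Wichura [16] and Gabriel [8] and the martingale inequalities of Cairoli [2].

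For other families there is no first passage at which to stop. The strongest general result known to us is that of Bednorz and Latała [1]. They proved (1.2) for every Vapnik–Chervonenkis (VC) class, even for norms in a Banach space, but with $r/c$ in place of $r$ on the right. For a normal tail such a change of level alters the exponent.

We shall determine exactly which families admit Lévy's inequality with no change of level. Define the *breadth* of $\mathcal C$ as the supremum of the $d$ for which there are points $i_1,\dots,i_d$ and members $C_1,\dots,C_d$ such that

$$i_j\notin C_k\quad\text{if and only if}\quad j=k.\tag{1.3}$$

The term comes from lattice theory; the quantity is also a one-sided form of the star number of [9]. Throughout, $K$ denotes an absolute constant which may change at each appearance. Our principal result requires neither symmetry nor moments.

**THEOREM 1.** *Let $\mathcal C$ have breadth at most $d$, where $1\le d<\infty$. For all independent real summands, all $r$, and $0<\delta\le1$,*

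$$P\Big\{\max_{C\in\mathcal C}P\{S\ge r\mid\mathcal F_C\}\ge\delta\Big\}\le\delta^{-1}(2+\log\delta^{-1})^{Kd}\,P\{S\ge r\}.\tag{1.4}$$

The case $\delta=1/2$ gives the characterization. Let $c(\mathcal C)$ be the least $c$ for which (1.2) holds for all $r$ and all symmetric summands.

**THEOREM 2.** *Let $\mathcal C$ have breadth $d\ge1$. Then $c(\mathcal C)$ is finite if and only if $d$ is finite. In that case (1.1) holds for all independent real summands with $K^d$ in place of $2$, and*

$$d+1\le c(\mathcal C)\le K^d.$$

*If $\mathcal C$ is closed under intersection, then also $c(\mathcal C)\ge e^{d/8}/2$.*

The orthants of $R^m$ have breadth $m$. The zero sets of the functions in a linear space of dimension $d$ have breadth at most $d$, since (1.3) makes the corresponding functions linearly independent. This covers subspaces and algebraic varieties of bounded degree. The intersections $C\cap C'$ of members of two families have breadth at most the sum of the two breadths.

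Families of finite breadth need not come from finitely many chains. Consider the lines of the plane, which have breadth 3, and take infinitely many points, no three collinear. Each of $m$ given chains orders these points by time of entry. By Ramsey's theorem there are points $x,y,z$ with $y$ weakly between $x$ and $z$ in all $m$ orders. The line through $x$ and $z$ is then not an intersection of members of the chains. On the other hand, the VC property does not suffice for (1.2): the complements of single points have VC dimension 1 and infinite breadth.

We also obtain moment inequalities, a tied-down inequality, and an iterated logarithm test.

**THEOREM 3.** *Let $\mathcal C$ have breadth at most $d$, where $1\le d<\infty$.*

(a) *For $p>1$ there is a number $c(p,d)$ such that, for all independent real summands and every nonnegative monotone $g$,*

$$E\max_{C\in\mathcal C}\big(E\{g(S)\mid\mathcal F_C\}\big)^p\le c(p,d)\,Eg(S)^p.$$

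(b) *If the summands have mean zero, then $E\max_{C\in\mathcal C}e^{\theta S(C)}\le K^dEe^{\theta S}$ for every real $\theta$.*

**THEOREM 4.** *Let $\nu_n$ be the empiric measure of $n$ independent observations with law $\nu$. Let $\mathcal C$ be a countable family, of breadth at most $d$ $(1\le d<\infty)$, of measurable subsets of a set $C_0$ with $0<\nu(C_0)\le1/2$. Put $Z(C)=[\nu_n(C)-\nu(C)]/[1-\nu(C)]$. If $t\ge0$ is a possible value of $Z(C_0)$, then*

$$P\{Z(C)\ge t\text{ for some }C\in\mathcal C\}\le K^dP\{Z(C_0)\ge t\}.$$

This is a counterpart, at the exact level and for every family of finite breadth, of the reduction to one binomial probability in equation (2.13) of [11].

**THEOREM 5.** *Let $X_1,X_2,\dots$ be independent and identically distributed, with mean $0$, variance $1$, and $E|X_1|^3<\infty$. Let $\mathcal C$ be a family of sets of positive integers which has finite breadth and contains the set of all positive integers. Put $M_n=\max_{C\in\mathcal C}S(C\cap[1,n])$. For positive nondecreasing $\varphi$, the probability that $M_n>n^{1/2}\varphi(n)$ infinitely often is $0$ or $1$ according as $\sum n^{-1}\varphi(n)e^{-\varphi^2(n)/2}$ converges or diverges.*

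The power of the logarithm in (1.4) must grow linearly with $d$. To see this, let $I$ consist of $d$ copies of $\{1,\dots,k\}$, and let $\mathcal C$ consist of the sets obtained by deleting an initial segment from each copy. Take random signs as summands, $r=dk$, and $\delta=2^{-k}$. Counting the outcomes in which the positions of the last minus signs in the $d$ copies add up to $k$, we find that the left side of (1.4) is at least $\delta^{-1}2^{-d}\binom{k-1}{d-1}P\{S\ge r\}$.

We do not know whether Kiefer's base 2 is the correct one in Theorem 2. Our proof also uses the order of the real line. It does not give (1.2) for norms of vector summands, nor Theorem 3(a) for arbitrary functions of the $X_i$.

The proof of Theorem 1 uses no stopping. We resample the summands outside $C$ and classify the outcome by the size $\lambda$ of the excess $S-r$. Finite breadth confines all the sets $I\setminus C$ which matter at scale $\lambda$ to a single set of controlled size. On that set, exponential tilting treats the summands which are small compared with $\lambda$, and an exchange argument treats the others. The cost at each scale is a multiple of $P\{\lambda/2\le S-r\le5\lambda/2\}$, and these probabilities can be summed.

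Several ingredients are borrowed. Lemma 1 is the sampling argument of Clarkson and Shor [5], and its second part is close to the bound of Campi and Garatti [3]. The covering and change of measure in Lemma 2 are familiar from the study of logarithmic loss [4]. The exchange of two samples in Lemma 5 goes back to Vapnik and Chervonenkis [14].

We shall use the following known facts. For weights $w_i\ge0$ we write $w(A)=\sum_{i\in A}w_i$.

(A) A family $\mathcal A$ of VC dimension at most $d$ is covered, for $0<\gamma\le1$, by at most $(2/\gamma)^{Kd}$ balls with centers in $\mathcal A$ and radius $\gamma w(I)$ in the distance $w(A\triangle B)$ ([15], Chapter 8). Insert this in Dudley's entropy integral and use $\log(2/x^2)\le4/x$. If $\emptyset\in\mathcal A$, we get, for real $y_i$ and independent random signs $\varepsilon_i$,

$$E\max_{A\in\mathcal A}\Big|\sum_A\varepsilon_iy_i\Big|\le Kd^{1/2}\Big(\sum_Iy_i^2\Big)^{1/4}\Big(\max_{A\in\mathcal A}\sum_Ay_i^2\Big)^{1/4}.\tag{1.5}$$

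(B) Let $Z$ be the maximum of finitely many sums $\sum_if_i(Y_i)$, where the $Y_i$ are independent, $Ef_i(Y_i)=0$, $|f_i|\le1$, and each sum has variance at most $w$. Then $\log Ee^Z\le K(EZ+w)$. This is Talagrand's inequality, in the form of [12], Theorem 1.1.

(C) Put

$$\mu_s(A)=\sum_{i\in A}E\min(X_i^2/s^2,1)\quad(s>0),\qquad\mu_0(A)=\sum_{i\in A}P\{X_i\ne0\}.\tag{1.6}$$

If the $X_i$ have median zero, then $S(A)$ falls in any interval of length $s>0$ with probability at most $K\mu_s(A)^{-1/2}$. This is Esseen's inequality [6] combined with the weak symmetrization inequality.

(D) (Berry–Esseen.) If independent centered summands are bounded by $b$ and their sum has variance $w^2>0$, then its d.f. differs from the corresponding normal d.f. by at most $b/w$.

(E) Every integrable law on the line is a mixture of laws which have the same mean and are supported on at most two points ([10], Lemma 14.4).

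Until the end of §2 we take $I$ finite. Let $\mathcal U$ be the family of all unions of complements of members of $\mathcal C$, including the empty union. There do not exist $d+1$ members of $\mathcal U$ each of which contains a point lying in none of the others. Indeed, we could replace each by one of the complements composing it and obtain (1.3) with $d+1$ points. Hence:

(i) any union of members of $\mathcal U$ is the union of at most $d$ of them;

(ii) a set which meets every member of a subfamily of $\mathcal U$ has a subset of at most $d$ points which does so;

(iii) $\mathcal U$ has VC dimension at most $d$.

For (i) and (ii), take a minimal subfamily or subset. These properties, and closure under unions, pass to the traces of $\mathcal U$ on a subset of $I$ and to the members of $\mathcal U$ contained in a subset of $I$. Our lemmas therefore apply to those families as well. The letter $U$ always denotes a member of $\mathcal U$.

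**LEMMA 1.** (a) *For real $h>0$ and $k\ge0$, at most $(h+1)^d(1+1/h)^k$ members of $\mathcal U$ have $k$ or fewer elements.*

(b) *Let $R$ contain each $i$ independently with probability $1-e^{-w_i}$, and let $V(R)$ be the largest member of $\mathcal U$ disjoint from $R$. Then $Ee^{w(V(R))/2}\le2^d$.*

*Proof.* Say that $R$ *blocks* $U$ if $R\setminus U$ meets every member not contained in $U$. Then $V(R)=U$ if and only if $R$ misses $U$ and blocks $U$.

For (a), let $R$ contain each point with probability $q=1/(h+1)$. The set $I\setminus U$ blocks $U$, and by (ii) so does a subset of at most $d$ of its points. Thus $P\{V(R)=U\}\ge q^d(1-q)^{|U|}$. Summing over $U$ gives (a).

For (b), define $R'$ like $R$, with $w/2$ in place of $w$. It can be obtained from $R$ by retaining the points independently, each with probability at least $1/2$. By (ii),

$$P\{R'\text{ blocks }U\}\ge2^{-d}P\{R\text{ blocks }U\}.$$

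Missing $U$ and blocking $U$ are independent events, so

$$Ee^{w(V(R))/2}=\sum_Ue^{-w(U)/2}P\{R\text{ blocks }U\}\le2^d\sum_UP\{V(R')=U\}=2^d.\qquad\square$$

## 2. Proof of Theorem 1

We write $E_U$ and $P_U$ for integration over the variables indexed by $U$, the others being held fixed. Thus $P\{S\ge r\mid\mathcal F_C\}=P_{I\setminus C}\{S\ge r\}$.

We first estimate a maximum of products, allowing a small exponential loss. Put $\psi(x)=\min(|x|,x^2)$.

**LEMMA 2.** *Let the $\zeta_i\ge0$ be independent with mean $1$, and let $v=\sum E\psi(\zeta_i-1)$. For $0<\epsilon\le1$,*

$$E\max_U\prod_{i\in U}\zeta_i\le(2/\epsilon)^{Kd}e^{\epsilon v}.\tag{2.1}$$

*Proof.* Suppose first that each $\zeta_i$ takes at most two values. Put $\rho=2+v/d$. We shall bound the left side of (2.1) by $\rho^{Kd}$. This implies (2.1), since $\rho\le(K/\epsilon)e^{\epsilon\rho/K}$.

Let $b=\rho^{-2}$. Let $I_1$ consist of the $i$ for which a value of $\zeta_i$ differs from 1 by more than $b$, and let $I_2$ consist of the rest. The maximum is at most the product of the corresponding maxima on $I_1$ and $I_2$, and these are independent. We may therefore treat the two sets separately.

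Suppose $I=I_1$. Put $t_i=E(\zeta_i-1)^+=E(1-\zeta_i)^+$. Since $\zeta_i$ has one value on each side of 1, we have $bt_i\le E\psi(\zeta_i-1)$, and so $\sum t_i\le\rho^3d$. Write

$$\zeta_i=\min(\zeta_i,1)+(\zeta_i-1)^+\quad(i\in U),\qquad 1=\min(\zeta_i,1)+(1-\zeta_i)^+\quad(i\notin U).$$

Multiplying out, we obtain

$$\prod_U\zeta_i=\sum_{J\subset I}\ \prod_{I\setminus J}\min(\zeta_i,1)\prod_{J\cap U}(\zeta_i-1)^+\prod_{J\setminus U}(1-\zeta_i)^+.$$

The term indexed by $J$ depends on $U$ only through $U\cap J$, and we bound its maximum by its sum over all traces. The expected maximum is then at most the expected number of traces of $\mathcal U$ on a set $J$ which contains each $i$ independently with probability $t_i$. By Lemma 1(a) with $h=\rho^3$, this is at most

$$(\rho^3+1)^dE(1+\rho^{-3})^{|J|}\le(\rho^3+1)^de^d.$$

Suppose $I=I_2$. Put $Y_i=\log\zeta_i$ and $w_i=E(\zeta_i-1)^2$, so that $w(I)\le\rho d$. By (A), cover $\mathcal U$ by at most $(2/b)^{Kd}$ balls of radius $b\rho d$. Fix a ball $\mathcal B$ with center $N$, and let $E^N$ refer to the law with density $\prod_N\zeta_i$. Under this law the $Y_i$ are independent, and

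$$|Y_i|\le2b,\qquad E^NY_i^2\le5w_i,\qquad|E^NY_i|\le w_i.$$

Since $b\rho d\le d$, fact (B) gives

$$E\max_{\mathcal B}\prod_U\zeta_i=E^N\exp\max_{\mathcal B}\sum_i(1_U-1_N)(i)Y_i\le\exp K(d+E^NZ),\tag{2.2}$$

where $Z=\max_{\mathcal B}\sum_i(1_U-1_N)(i)(Y_i-E^NY_i)$.

The sets $U\triangle N$, $U\in\mathcal B$, satisfy the hypotheses of (1.5). Put $T=\max_{\mathcal B}\sum_{U\triangle N}Y_i^2$. Symmetrization and (1.5), with $y_i=Y_i^2$, give

$$E^NT\le5b\rho d+Kd^{1/2}\Big(\sum E^NY_i^4\Big)^{1/2}\le Kb\rho d.$$

Symmetrization, (1.5) with $y_i=Y_i$, and Hölder's inequality now give

$$E^NZ\le Kd^{1/2}(\rho d)^{1/4}(b\rho d)^{1/4}=Kd.$$

Summing (2.2) over the balls finishes the two-valued case.

In general, use (E) and condition on the independently chosen two-point laws. Let $v_i$ be the conditional mean of $\psi(\zeta_i-1)$. The $v_i$ are independent, $0\le v_i\le2$, and $\sum Ev_i=v$. Apply the result just proved with $\epsilon/4$. Since $e^x\le1+2x$ on $[0,1/2]$, we have $E\exp(\epsilon\sum v_i/4)\le e^{\epsilon v}$, and (2.1) follows. $\square$

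The exponential loss can now be removed with the aid of Lemma 1(b).

**LEMMA 3.** *If $EX_i=0$ and $Ee^{X_i}<\infty$ for all $i$, then for $0<\kappa\le1$,*

$$E\max_U\ e^{S(I\setminus U)}\big(Ee^{S(U)}\big)^{1-\kappa}\le(2/\kappa)^{Kd}Ee^S.\tag{2.3}$$

*Proof.* Put $w_i=\log Ee^{X_i}\ge0$ and $\zeta_i=e^{w_i-X_i}$, and let $\tilde E$ refer to the law with density $e^{S-w(I)}$. Under this law the $\zeta_i$ are independent, $\tilde E\zeta_i=1$, and $\tilde E\zeta_i\log\zeta_i=w_i$. The elementary inequality $\psi(x-1)\le3(x\log x-x+1)$ shows that $\tilde E\psi(\zeta_i-1)\le3w_i$.

The left side of (2.3), divided by $Ee^S$, equals

$$\tilde E\max_Ue^{-\kappa w(U)}\prod_U\zeta_i.$$

Let $R$ be an independent random set, as in Lemma 1(b) with weights $\kappa w_i$. Then $e^{-\kappa w(U)}=P\{U\subset V(R)\}$. By Lemma 2 with $\epsilon=\kappa/6$, followed by Lemma 1(b), the last display is at most

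$$E_R\,\tilde E\max_{U\subset V(R)}\prod_U\zeta_i\le(12/\kappa)^{Kd}Ee^{\kappa w(V(R))/2}\le(12/\kappa)^{Kd}2^d,$$

where $E_R$ denotes the average over $R$. $\square$

For small summands we can pass from exponential moments to probabilities of intervals. Let $\tau\ge4$ and $\eta=1/(128\tau^2)$.

**LEMMA 4.** *Suppose that each summand has mean zero and ranges over an interval of length $2\eta$. Let $\sigma^2(A)$ be the variance of $S(A)$, let $v\ge\max(1,\sigma^2(I))$, and put $u(A)=\max(\tau\sigma(A),1/8)$. Then, for every $A\subset I$,*

$$P\{|S(A)|>u(A)\}\le\beta\sigma^2(A),\qquad\text{where }\ \beta=128\tau^2/(\cosh\tau-1).\tag{2.4}$$

*Moreover, for every real $t$,*

$$E\max_UP_U\{t\le S\le t+1,\ |S(U)|\le u(U)\}\le\tau^{Kd}v^{1/2}P\{t-\tfrac12\le S\le t+\tfrac32\}.\tag{2.5}$$

*Proof.* Write $\Lambda_A(\theta)=\log Ee^{\theta S(A)}$. From $1+z+z^2/e\le e^z\le1+z+z^2$ for $|z|\le1$ we obtain

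$$\theta^2\sigma^2(A)/4\le\Lambda_A(\theta)\le\theta^2\sigma^2(A)\qquad(|\theta|\le64\tau^2).\tag{2.6}$$

Take $\theta=\tau/u(A)$, so that $\theta\le8\tau$ and $\theta\sigma(A)\le1$. Then $E[\cosh\theta S(A)-1]\le2\theta^2\sigma^2(A)$, and Markov's inequality gives (2.4).

We next claim that, for all $\theta\ge0$,

$$\theta u(A)\le\tfrac12\Lambda_A(\theta)+8\tau^2+\theta/8.\tag{2.7}$$

This is clear if $u(A)=1/8$. Otherwise $\theta_0=8\tau/\sigma(A)$ is at most $64\tau^2$. For $\theta\le\theta_0$ the left side is at most $8\tau^2$. For $\theta>\theta_0$, convexity and (2.6) give $\Lambda_A(\theta)\ge\theta\theta_0\sigma^2(A)/4=2\theta u(A)$. This proves (2.7).

The conditional probability in (2.5) is at most

$$e^{\theta[S(I\setminus U)-t]}\exp\min\{\Lambda_U(\theta),\theta u(U)\}.$$

Bound the minimum by the average with weights $1-\tau^{-2}$ and $\tau^{-2}$. By (2.7), this average is at most $(1-\kappa)\Lambda_U(\theta)+8+\theta/8$, where $\kappa=1/(2\tau^2)$. Lemma 3 therefore bounds the left side of (2.5) by

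$$\tau^{Kd}e^{-\theta(t-1/8)}Ee^{\theta S}\qquad(\theta\ge0).\tag{2.8}$$

For a matching lower bound, let $P^\theta$ have density proportional to $e^{\theta S}$. Let $a$ and $w^2$ be the mean and variance of $S$ under $P^\theta$. The density for a single summand is at most $e^{2\eta\theta}$, so $w^2\le ve^{2\eta\theta}$. If $w\le1/16$, Chebyshev's inequality gives $P^\theta\{|S-a|\le1/8\}\ge3/4$. If $w>1/16$, fact (D) bounds this probability below by

$$\frac{e^{-2}}{4w\sqrt{2\pi}}-\frac{4\eta}{w}\ge\frac1{100w}.$$

In either case,

$$P^\theta\{|S-a|\le1/8\}\ge10^{-2}v^{-1/2}e^{-\eta\theta}.\tag{2.9}$$

By changing all signs if necessary, we may assume $t\ge-1/2$. If $t\le3/8$, the interval on the right of (2.5) contains $[-1/8,1/8]$, and (2.9) with $\theta=0$ suffices. If $P\{S\ge t\}=0$, the left side of (2.5) vanishes. In the remaining case there is a $\theta>0$ for which $a=t-3/8$, and (2.9) gives

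$$P\{t-\tfrac12\le S\le t-\tfrac14\}\ge10^{-2}v^{-1/2}e^{-\theta(t-1/4+\eta)}Ee^{\theta S}.$$

Since $\eta<1/8$, comparison with (2.8) proves (2.5). $\square$

The large summands will be few in number, and for them we can treat arbitrary functions.

**LEMMA 5.** *Let the $\omega_i$ be independent real random variables, and put $J=J(\omega)=\{i:\omega_i\ne0\}$. If $h>0$ and $E|J|\le dh$, then for every measurable $f\ge0$,*

$$E\max_UE_U\big[f(\omega)\,1\{|J\cap U|\le h\}\big]\le e^{d+1}(h+1)^dEf(\omega).\tag{2.10}$$

*Proof.* Let $\omega'$ be an independent copy of $\omega$, and let $\mathcal T$ be the family of traces of $\mathcal U$ on $H=J(\omega)\cup J(\omega')$. Let $\omega^T$ agree with $\omega'$ on $T$ and with $\omega$ elsewhere. Since $\omega^U=\omega^{U\cap H}$, the left side of (2.10) is at most

$$\sum_{T\subset I}E\big[f(\omega^T)\,1\{T\in\mathcal T,\ |J(\omega^T)\cap T|\le h\}\big].$$

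For fixed $T$, exchanging $\omega$ and $\omega'$ on $T$ preserves their joint law and leaves $\mathcal T$ unchanged. The sum therefore equals

$$E\big[f(\omega)\,\#\{T\in\mathcal T:|J(\omega)\cap T|\le h\}\big].$$

Each trace counted here has at most $h+|J(\omega')|$ elements. By Lemma 1(a), there are at most $e(h+1)^d(1+1/h)^{|J(\omega')|}$ of them. This bound is independent of $\omega$, and $E(1+1/h)^{|J|}\le e^{E|J|/h}\le e^d$. $\square$

Our last lemma shows that a sufficiently dispersed sum cannot usually exceed a level by only a small amount.

**LEMMA 6.** *There is an absolute constant $L_0\ge2$ with the following property. If the $X_i$ have median zero, $s>0$, $k$ is a positive integer, and $\mu_s(A)\ge kL_0$, then for every $t$,*

$$P\{S(A)\ge t\}\le kP\{S(A)\ge t+2s\}+(3/4)^k.$$

*Proof.* Each index contributes at most 1 to $\mu_s$. Hence $A$ contains $k$ disjoint blocks, each with $\mu_s\ge L_0-1$. Let $T_j$ be the block sums and $T'_j$ independent copies. By (C), if $L_0$ is large, $T_j$ falls in any interval of length $4s$ with probability at most $1/2$. By symmetry, $P\{T'_j-T_j\ge2s\}\ge1/4$.

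The probability that $T'_j-T_j<2s$ for all $j$ is thus at most $(3/4)^k$. Outside that event, $S(A)\ge t$ implies that $S(A)-T_j+T'_j\ge t+2s$ for some $j$. Each of these $k$ sums has the law of $S(A)$. $\square$

*Proof of Theorem 1.* By translating the summands and $r$, we may assume that every $X_i$ has median zero. Put

$$\ell=2+\log\delta^{-1},\quad k=\lceil4\ell\rceil,\quad L=kL_0,\quad\tau=K_0\ell,\quad\eta=\frac1{128\tau^2},\quad h=\frac{3L}{\eta^2}.$$

Then $(3/4)^k\le\delta/2$. With $\beta$ as in (2.4), choose the absolute constant $K_0\ge2$ so large that, for all $\delta$,

$$e^{-L/\eta^2}+2\beta L\le\delta/(4k).\tag{2.11}$$

Each of $k,L,\tau,h$ is at most $\ell^K$. We shall twice use the fact that a sum $N$ of independent indicators with $EN\le L/\eta^2$ satisfies

$$P\{N>h\}\le2^{-h}E2^N\le e^{-L/\eta^2}.\tag{2.12}$$

For $\lambda\ge0$, let $V_\lambda$ be the union of all $U$ with $\mu_\lambda(U)\le L$. By property (i),

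$$\mu_\lambda(V_\lambda)\le dL.\tag{2.13}$$

Let $B_0$ be the event that $P_U\{S\ge r\}\ge\delta$ for some $U$ with $\mu_0(U)\le L$. Let $B_1$ be the same event for the $U$ with $\mu_0(U)>L$. It suffices to bound $P(B_0)$ and $P(B_1)$.

If $U$ realizes $B_0$, then $U\subset V_0$. Writing $J=\{i:X_i\ne0\}$, we have $P_U\{S\ge r,\ |J\cap U|\le h\}\ge\delta/2$ by (2.11) and (2.12). Apply Lemma 5 on $V_0$, with the other summands fixed, and then Markov's inequality. This gives

$$P(B_0)\le\delta^{-1}\ell^{Kd}P\{S\ge r\}.\tag{2.14}$$

We turn to $B_1$. From now on $\lambda$ ranges over the numbers $2^j$, where $j$ is any integer. Put

$$W_\lambda=\{\lambda\le S-r\le2\lambda\},\qquad J_\lambda=\{i:|X_i|>\eta\lambda\}.$$

Let $a_{i\lambda}$ and $\sigma_{i\lambda}^2$ be the mean and variance of $X_i/\lambda$ given $|X_i|\le\eta\lambda$; take them to be zero if this event is null. Put $\sigma_\lambda^2(A)=\sum_A\sigma_{i\lambda}^2$. Let $G_\lambda(U)$ be the event that both

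$$|J_\lambda\cap U|\le h\quad\text{and}\quad\Big|\sum_{U\setminus J_\lambda}(X_i/\lambda-a_{i\lambda})\Big|\le\max\{\tau\sigma_\lambda(U\setminus J_\lambda),1/8\}.\tag{2.15}$$

This event depends only on the summands indexed by $U$. We claim that

$$E\max_{U\subset V_\lambda}P_U\big(W_\lambda\cap G_\lambda(U)\big)\le\ell^{Kd}P\{\lambda/2\le S-r\le5\lambda/2\}.\tag{2.16}$$

To prove this, fix $\lambda$ and the summands outside $V_\lambda$. For $i\in V_\lambda$ we may represent

$$X_i=\omega_i+\lambda(a_{i\lambda}+Y_i)1\{\omega_i=0\},$$

with all the $\omega_i$ and $Y_i$ independent. Here $\omega_i$ has the law of $X_i1\{|X_i|>\eta\lambda\}$. The variable $Y_i$ has the conditional law of $X_i/\lambda-a_{i\lambda}$ given $|X_i|\le\eta\lambda$, and is zero if that event is null. By (2.13),

$$E|J_\lambda\cap V_\lambda|\le dL/\eta^2\le dh,\qquad\sigma_\lambda^2(V_\lambda)\le dL.$$

The second bound holds because conditioning on $|X_i|\le\eta\lambda$ cannot increase the mean of $\min(X_i^2/\lambda^2,1)$.

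For $U\subset V_\lambda$, consider the probability that $W_\lambda$ and the second condition of (2.15) both hold, when only the $Y_i$, $i\in U$, are integrated out. Let $f(\omega,Y)$ be the maximum of this probability over $U$. Then $P_U(W_\lambda\cap G_\lambda(U))$ is at most the integral of $f\,1\{|J_\lambda\cap U|\le h\}$ over the $\omega_i$, $i\in U$. By Lemma 5, applied with $Y$ fixed, the left side of (2.16) is at most $\ell^{Kd}Ef$.

For fixed $\omega$, the quantity $(S-r)/\lambda$ is a constant plus the sum of the $Y_i$ over $V_\lambda\setminus J_\lambda$. Inequality (2.5), applied on this index set and then averaged over $\omega$, gives

$$Ef\le\tau^{Kd}(dL)^{1/2}P\{\lambda/2\le S-r\le5\lambda/2\}.$$

This proves (2.16).

Now fix $U$ with $\mu_0(U)>L$. The function $s\mapsto\mu_s(U)$ is continuous on $[0,\infty)$ and decreases to zero, so $\mu_s(U)=L$ for some $s>0$. Then $U\subset V_\lambda$ for every $\lambda\ge s$. We estimate the probability that (2.15) fails for some $\lambda\ge s$.

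For all these $\lambda$, the number $|J_\lambda\cap U|$ is at most the number of $i\in U$ with $|X_i|>\eta s$, and (2.12) applies to the latter. For the second condition of (2.15) we use (2.4) conditionally on $J_\lambda$. The sum of the probabilities of failure is at most

$$\beta\sum_{\lambda\ge s}E\sigma_\lambda^2(U\setminus J_\lambda)\le\beta\sum_{i\in U}E\sum_{\lambda\ge s}\frac{X_i^2}{\lambda^2}1\{|X_i|\le\eta\lambda\}\le\tfrac43\beta\mu_s(U).$$

By (2.11), all the events $G_\lambda(U)$, $\lambda\ge s$, therefore occur together except with probability $\delta/(4k)$.

Suppose that $P_U\{S\ge r\}\ge\delta$. Lemma 6 gives $P_U\{S\ge r+2s\}\ge\delta/(2k)$. The event $\{S\ge r+2s\}$ is covered by the $W_\lambda$ with $\lambda\ge s$. Consequently

$$\sum_{\lambda\ge s}P_U\big(W_\lambda\cap G_\lambda(U)\big)\ge\delta/(4k).$$

It follows that on $B_1$ the maxima in (2.16), summed over all $\lambda$, total at least $\delta/(4k)$. A positive number lies in at most three of the intervals $[\lambda/2,5\lambda/2]$. Hence

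$$P(B_1)\le\frac{4k}\delta\,\ell^{Kd}\sum_\lambda P\{\lambda/2\le S-r\le5\lambda/2\}\le\frac{12k}\delta\,\ell^{Kd}P\{S\ge r\}.$$

Together with (2.14), this proves (1.4). $\square$

## 3. Proofs of Theorems 2–5

*Proof of Theorem 2.* If $S(C)+\operatorname{med}S(I\setminus C)\ge r$, then $P\{S\ge r\mid\mathcal F_C\}\ge1/2$. The upper bounds therefore follow from Theorem 1.

For the lower bounds, take a finite configuration (1.3). Place independent random signs at $i_1,\dots,i_d$ and zero elsewhere. Whenever at most one sign is negative, some $S(C_j)$ equals $d-1$. This has probability $(d+1)2^{-d}$, while $P\{S\ge d-1\}=2^{-d}$. Thus $c(\mathcal C)\ge d+1$, and $c(\mathcal C)$ is infinite when the breadth is infinite.

If $\mathcal C$ is closed under intersection, every proper subset of $\{i_1,\dots,i_d\}$ is a trace of $\mathcal C$. For $d\ge2$ it follows that $\max_CS(C)\ge d/2$ whenever at least half the signs are positive. This has probability at least $1/2$, while $P\{S\ge d/2\}\le e^{-d/8}$. The case $d=1$ is covered by the preceding bound. $\square$

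*Proof of Theorem 3.* Part (b) is Lemma 3 with $\kappa=1$.

For (a), put $A_k=\{g(S)>2^k\}$, so that $g(S)\le\sum_k2^k1_{A_k}$, the sum being over all integers. Each $A_k$ is trivial or is the event that $S$ lies in a half-line. By a change of sign and a monotone limit, the bound (1.4) applies to the event $\{\max_CP(A_k\mid\mathcal F_C)>\delta\}$, with $P(A_k)$ on the right.

Write $M=\max_CE\{g(S)\mid\mathcal F_C\}$ and $\delta_n=2^{-n}(n+1)^{-2}$. If $M>3\cdot2^j$, then $\max_CP(A_{j+n}\mid\mathcal F_C)>\delta_n$ for some $n\ge0$. Hence

$$\sum_j2^{jp}P\{M>3\cdot2^j\}\le\Big[\sum_{n\ge0}2^{-np}\delta_n^{-1}(2+\log\delta_n^{-1})^{Kd}\Big]\sum_k2^{kp}P(A_k).$$

The series in brackets converges because $p>1$. The other two series are comparable with $EM^p$ and $Eg(S)^p$, with constants depending only on $p$. $\square$

*Proof of Theorem 4.* We may take $\mathcal C$ finite. Put $N=n\nu_n$ and $p=\nu(C_0)$, and let $k\ge np$ be the integer for which $t=(k/n-p)/(1-p)$. Write $h=n-k$ and $a=h/(1-p)$. The event to be estimated is

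$$B=\{N(C)+a\nu(C_0\setminus C)\ge k\text{ for some }C\}.$$

The case $h=0$ is trivial, so suppose $h\ge1$.

Let $Q$ be the law under which the counts in the atoms of $C_0$ generated by $\mathcal C$ are independent Poisson variables, with means given by $a\nu$. A Poisson variable with integer mean has that mean as a median, so one with mean $x$ is at least $\lfloor x\rfloor$ with probability at least $1/2$. Since $N(C)$ and $k$ are integers, Theorem 1 gives

$$Q(B)\le K^dQ\{N(C_0)\ge k\}.$$

The true law of the counts has a density $g(N(C_0))$ with respect to $Q$, where $g(j+1)/g(j)=(n-j)/h$ for $0\le j\le n$. Thus $g$ is greatest at $k$, and $g(k+j)\ge g(k)/2$ for $0\le j\le j_0=\lfloor h^{1/2}\rfloor$.

Put $q_j=Q\{N(C_0)=k+j\}$. Since $ap\le\min(k,h)$, we have $q_j/q_{j-1}\le h/(h+j)$ for $j\ge1$. Therefore

$$\sum_{j>j_0}q_j\le\frac{h\,q_{j_0}}{j_0+1}\le(j_0+1)q_{j_0}\le\sum_{j=0}^{j_0}q_j.$$

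It follows that $g(k)Q\{N(C_0)\ge k\}\le4P\{N(C_0)\ge k\}$. Since $P(B)\le g(k)Q(B)$, the theorem is proved. $\square$

*Proof of Theorem 5.* Since $M_n\ge X_1+\dots+X_n$, the case of divergence follows from Feller's test [7].

Suppose that the series converges. Monotonicity implies that $\varphi^2(n)\ge\log\log n$ for large $n$. Replacing $\varphi$ by its minimum with $2(\log\log n)^{1/2}$ preserves convergence, so we may also assume $\varphi^2(n)\le4\log\log n$.

The sets $C\cap[1,n]$, with both $C$ and $n$ varying, form a family of finite breadth. By the Berry–Esseen theorem for a finite third moment, the medians of all finite sums $S(A)$ are bounded in absolute value by a number $b$. Theorem 2 thus gives a constant $c$ such that, for all $N$ and $r$,

$$P\{\max_{n\le N}M_n\ge r\}\le cP\{X_1+\dots+X_N\ge r-b\}.\tag{3.1}$$

Let $n_k=\lfloor\exp(k/\log k)\rfloor$. Then $n_{k+1}/n_k-1$ and $\varphi^{-2}(n_k)$ are both of exact order $1/\log k$. By (3.1) and the Berry–Esseen theorem, the probability that $M_n>n^{1/2}\varphi(n)$ for some $n$ in $[n_k,n_{k+1}]$ is

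$$O\big(\varphi(n_k)^{-1}e^{-\varphi^2(n_k)/2}+n_k^{-1/2}\big).$$

For large $k$ the first term is at most a constant times

$$\sum_{n_{k-1}<n\le n_k}n^{-1}\varphi(n)e^{-\varphi^2(n)/2}.$$

Both terms are therefore summable in $k$, and the Borel–Cantelli lemma completes the proof. $\square$
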